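# Tight regret bounds for online learning with infinite feedback graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Bernoulli bandits with an undirected feedback graph when the arms far outnumber the rounds and the mean rewards are drawn uniformly from $[0,1]$. Suppose that each pull reveals $d$ arms, and let $p_k$ be the $k$-step return probability of the random walk on the graph. For every infinite vertex-transitive graph and every horizon $T$, we show that the optimal Bayesian regret is, up to universal constants,
$$\ln(T+1)+\sqrt{\rho T},\qquad\text{where }\rho=\sum_{k=1}^{d}\frac{p_k}{k}.$$
The upper bound is attained by a new algorithm, Relay-N. Disjoint cliques minimize both the clique covering number and the independence number at a given degree, yet they uniquely maximize $\rho$. At long horizons, their regret exceeds that of a regular tree by a factor of order $\sqrt{\ln d}$.

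## 1 INTRODUCTION

A learner in a stochastic multi-armed bandit problem pulls one arm per round and tries to earn nearly as much as the best arm would. Its expected shortfall over $T$ rounds is the regret. When the arms are the vertices of a feedback graph, each pull also reveals the rewards of the neighbors of the pulled arm. A standard example is a promotion in a social network, where an offer to one user also draws reactions from that user's friends.

Hu, Mehta and Pan (2019) analyzed the algorithms UCB-NE and TS-N by covering the graph with cliques. Their bounds charge each clique $C$ a term in $\ln T$ and a constant term, which for disjoint cliques grows like $\ln|C|$. Their experiments on disjoint cliques show the same growth.

The factor $\ln|C|$ looks like the unavoidable price of comparing $|C|$ arms. Cliques also look like the best possible neighborhoods: among graphs in which each pull reveals $d$ arms, disjoint cliques have the smallest clique covering number and the smallest independence number. We ask whether these impressions are correct.

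> *If each pull reveals $d$ arms, which graphs make learning easiest? Is $\ln d$ the price of watching $d$ arms, or the price of their forming a clique?*

We study this question on networks too large to be explored, where the regret is governed by the cost of screening new arms. We draw the means from the uniform prior, which is the prior used by TS-N. Without side observations, this is the infinitely many-armed bandit of Berry et al. (1997), whose optimal regret is asymptotic to $\sqrt{2T}$ (Bonald and Proutière, 2013).

In this model, the logarithm is the price of being cut off from the rest of the graph. The best of $d$ arms has a gap of about $1/d$. Pulling it for $d$ rounds costs constant regret and screens all of its neighbors. In a tree these neighbors are new, and the best of them can take over. In a clique they have already been screened, so the learner must start again elsewhere, at a cost of order $\ln d$.

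Our contributions are the following.

1. We devise Relay-N, which has regret $O(\ln(T+1)+\sqrt{\rho T})$ on every infinite regular graph (Theorem 1). The parameter $\rho$ lies between $1/d$ and $(1+\ln d)/d$.

2. We show that every algorithm has regret $\Omega(\ln(T+1)+\sqrt{T/d})$ on every graph whose neighborhoods have size at most $d$ (Theorem 2).

3. We prove a lower bound matching Theorem 1 on every walk-regular graph, a class that contains all vertex-transitive graphs (Theorem 3). The constants are independent of the graph, the degree and the horizon.

Section 2 defines the problem and Section 3 reviews earlier work. Sections 4 and 5 give the upper and lower bounds, Section 6 evaluates them on examples, and Section 7 lists open problems. Four lemmas are proved in Appendix A.

## 2 INFINITELY MANY-ARMED BANDITS WITH UNDIRECTED FEEDBACK GRAPHS

Let $G=(\mathcal N,\mathcal E)$ be a countably infinite undirected graph with all self-loops. It need not be connected. The neighborhood $\mathcal N_i$ of arm $i$ contains $i$, and we call $G$ *$d$-regular* if $|\mathcal N_i|=d$ for all $i$.

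The means $\mu_i$ are independent and uniform on $[0,1]$. Given the means, all rewards are independent Bernoulli variables. The learner knows $G$ and $T$. In round $t$, it pulls an arm $I_t$ and observes the reward of each arm in $\mathcal N_{I_t}$. Since $\sup_i\mu_i=1$ almost surely, the gaps are $\Delta_i:=1-\mu_i$, and the regret is
$$R(T):=\mathbb E\left[\sum_{t=1}^T\Delta_{I_t}\right].$$
The expectation includes the draw of the means.

For a $d$-regular graph, let $P(i,j):=\mathbb 1\{j\in\mathcal N_i\}/d$ and $p_k(i):=P^k(i,i)$. Define
$$\rho:=\sup_{i\in\mathcal N}\ \sum_{k=1}^d\frac{p_k(i)}{k}.$$
The graph is *walk-regular* if, for every $k$, the value $p_k(i)$ does not depend on $i$. We then write $p_k$.

We have $p_1(i)=p_2(i)=1/d$ and $p_k(i)\le 1/d$ for all $k\ge1$. Hence $1/d\le\rho\le H_d/d$, where $H_d$ is the $d$-th harmonic number. Since $P$ is a self-adjoint contraction on $\ell^2(\mathcal N)$,
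$$p_k(i)\le p_t(i)\qquad\text{whenever $t$ is even and }k\ge t. \tag{1}$$

All constants hidden by $O$, $\Omega$ and $\Theta$ in our results are universal.

## 3 RELATED WORK

Mannor and Shamir (2011) introduced feedback graphs. For stochastic rewards, Caron et al. (2012) and Hu et al. (2019) proved bounds in terms of clique coverings. Lykouris et al. (2020) and Mehta (2023) replaced cliques by independent sets, and Buccapatnam et al. (2014) and Marinov et al. (2022) used covering linear programs. For $K$ arms and independence number $\alpha$, the Bayesian regret of TS-N is $O(\sqrt{\alpha T\ln K})$ (Liu et al., 2018).

In the adversarial setting, Eldowa et al. (2023) obtained regret $O(\sqrt{\alpha T(1+\ln(K/\alpha))})$. Chen et al. (2023) showed that the minimax regret on disjoint cliques is $\Theta(\sqrt{T\sum_C\ln(|C|+1)})$. Kocák and Carpentier (2023) treated graphs that are large relative to the horizon.

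These results concern finite graphs. One can apply them to $M$ arms of an infinite graph, at an extra cost of $T/(M+1)$. Those arms have $\alpha\ge M/d$, so bounds of the form $\sqrt{\alpha T}$ give at best $T^{2/3}d^{-1/3}$ at long horizons.

The closest results to ours are those of Berry et al. (1997) and Bonald and Proutière (2013), which settle the case $d=1$. Wang et al. (2008) considered other priors, also without side observations. Qi et al. (2024) allowed a growing set of arms with graph feedback, but their graph is determined by the means. We know of no earlier result on how a fixed feedback graph affects the infinitely many-armed problem.

We borrow several ideas:

- Testing arms by runs of successes comes from Berry et al. (1997).
- Observing an arm by pulling a good neighbor is the idea behind UCB-MaxN (Caron et al., 2012) and TS-MaxN (Tossou et al., 2017).
- Our search order resembles Prim's algorithm, and Lemma 2(i) is the perimeter argument of bootstrap percolation (see Balogh et al., 2006).
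- The link between return probabilities and poorly expanding sets is familiar from Arora et al. (2010). The gap argument in Lemma 6 is in the spirit of Fournier (1977).

## 4 RELAY-N

### 4.1 ALGORITHM

Let $G$ be $d$-regular with $d\ge64$. Smaller degrees are handled in the proof of Theorem 1. Set $J:=\lfloor\log_4(d/64)\rfloor$ and, for each *level* $\ell\in\{0,\dots,J\}$, set
$$n_\ell:=4^{J-\ell},\qquad q_\ell:=8\cdot 2^{\ell}n_\ell .$$
Then $q_\ell=2^{-\ell}q_0$, $\ d/32<q_0\le d/8$ and $n_0>d/256$.

A *test at level $\ell$* takes an arm $j$, called the *probe*, and a *batch* of $q_\ell$ arms in $\mathcal N_j$. It pulls $j$ for $n_\ell$ rounds. An arm of the batch *passes* if it has passed an earlier test, or if all its rewards in these rounds equal 1. The algorithm records only which arms pass.

The *grade* of an arm is the level at which it first passed, or $J+1$ if it has never passed. An arm is *$\ell$-fresh* if it has not been in a batch at any level $\ell'\ge\ell$.

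The algorithm maintains a finite *explored set* $X$, which contains all arms tested in earlier episodes. At the start of each episode it forms the sets
$$W_0:=\mathcal N\setminus X,\qquad W_{\ell+1}:=\{v:\ v\text{ is $(\ell+1)$-fresh and }|\mathcal N_v\cap W_\ell|\ge2q_\ell\}. \tag{2}$$
An episode moves through $W_k,W_{k-1},\dots,W_0$, using each probe to find a better one. Ties are broken by a fixed rule, and play stops after round $T$.

**Algorithm 1** Relay-N

1. Set $X\leftarrow\emptyset$ and $m\leftarrow\lceil\sqrt{T/\rho}\,/d\rceil$.
2. While there are fewer than $m$ champions, run the following *episode*:
   - (a) Form $W_0,\dots,W_J$ by (2).
   - (b) Find the least $k$ for which some arm $j$ of grade at most $k+1$ has $|\mathcal N_j\cap W_k|\ge2q_k$. Pick such a $j$, and call $k$ the *order* of the episode.
   - (c) For $\ell=k,k-1,\dots,0$, use probe $j$ to test, at level $\ell$, a batch of arms in $\mathcal N_j\cap W_\ell$ not yet tested in this episode. If none passes, go to (e). Otherwise, replace $j$ by an arm that passes.
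   - (d) Declare $j$ a *champion* and the episode *successful*.
   - (e) Add all tested arms to $X$. Then, while some arm outside $X$ has more than $3d/4$ neighbors in $X$, add it to $X$ and call it *absorbed*.
3. Pull each champion until it returns a 0.
4. In all remaining rounds, pull the champion with the longest run in step 3.

These steps are well defined. The set $X$ stays finite by Lemma 2(i) below. Each arm of $W_0$ is untested and has at least $d/4\ge2q_0$ neighbors in $W_0$. Hence $W_0\subseteq W_\ell$ for all $\ell$, and $k=J$ always qualifies in (b). In (c), the probe has at least $2q_\ell$ neighbors in $W_\ell$, and fewer than $q_\ell$ arms have been tested earlier in the episode.

### 4.2 REGRET ANALYSIS

**Theorem 1.** *On every infinite $d$-regular graph and for every $T\ge1$, the regret of Relay-N is $O(\ln(T+1)+\sqrt{\rho T})$.*

The first lemma shows that each test has constant expected cost.

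**Lemma 1.** *Given the recorded outcomes, the gaps are independent. Moreover, for $0\le\ell\le J$, an $\ell$-fresh arm passes a test at level $\ell$ with probability at least $1/(6n_\ell)$, and an arm of grade $\ell$ has expected gap at most $6/n_\ell$.*

*Proof of Lemma 1.* The likelihood of the record is a product over arms, which gives independence. Write $n=n_\ell$. An $\ell$-fresh arm that has never passed has failed tests of distinct lengths from $\{4n,16n,\dots\}$. Its likelihood $\phi(x)$ at gap $x$ therefore satisfies $1-\sum_{k\ge1}(1-x)^{4^kn}\le\phi(x)\le1$. Hence
$$\int_0^1(1-x)^n\phi(x)\,dx\ \ge\ \frac1{n+1}-\sum_{k\ge1}\frac1{4^kn}\ \ge\ \frac1{6n}.$$
Since $\int_0^1\phi\le1$, this bounds the passing probability. After a pass, the expected gap is at most $6n\int_0^1x(1-x)^n\,dx\le6/n$. Later tests record nothing new about the arm. ∎

The second lemma is deterministic. An episode has high order only when the explored set is hard to leave, and this cannot happen often unless the random walk tends to return.

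**Lemma 2.** *After any $N$ episodes, the following hold.*

*(i) $|X|\le dN$.*

*(ii) For $1\le k<J$ and even $t\ge2$, the number of successful episodes of order greater than $k$ is at most*
$$1+\sum_{i\in X}p_t(i)+O\big(t\,k\,2^{-k/2}N\big).$$

*Proof of Theorem 1.* We first bound the cost of steps 2 and 3 as if they were run to completion.

By Lemma 1, each test costs at most 24 in conditional expectation. This includes level $J$, where a test lasts one round. A test at level $\ell$ has no passing arm with probability at most $\exp(-\frac43 2^\ell)$. These probabilities sum to less than $1/2$, so each episode succeeds with conditional probability at least $1/2$. The total number $N$ of episodes thus has $\mathbb E[N]\le2m$.

Apply Lemma 2(ii) with $t_k:=2^{\lceil k/4\rceil}$. By (1), for $g\ge1$, the value $p_{2^g}(i)$ is at most four times the sum of $p_s(i)/s$ over even $s\in(2^{g-1},2^g]$. Therefore $\sum_{1\le k<J}p_{t_k}(i)\le16\rho$. The series $\sum_k t_kk2^{-k/2}$ converges and $d\rho\ge1$, so
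$$\sum_{\text{successful episodes}}(\text{order}+1)\le J+O(d\rho N).$$
The order of an episode is fixed before its first test. The same sum over all episodes therefore has at most twice the expectation. Hence step 2 costs $O(J+d\rho m)$.

Step 3 costs $m$ in expectation, since it produces exactly $m$ zeros.

At the start of step 3, the champions' means are independent with law $\mathrm{Beta}(n_0+1,1)$. The run length $z$ of a champion satisfies $\mathbb P(z\ge s)=(n_0+1)/(n_0+s+1)$. So $n_0+z+1$ has the law of $\lfloor(n_0+1)/U\rfloor$, with $U$ uniform on $[0,1]$. After its run, the champion has expected gap $2/(n_0+z+3)\le2U/(n_0+1)$. The minimum of $m$ independent uniform variables has mean $1/(m+1)$, so step 4 costs at most
$$\frac{2T}{(n_0+1)(m+1)}\le\frac{512\,T}{dm}\le512\sqrt{\rho T}.$$

If $m\ge2$, then $m\le d\rho m\le2\sqrt{\rho T}$. Also $T>d^2\rho\ge d$, so $J=O(\ln T)$, and the bound follows.

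If $m=1$, we bound step 2 differently. Test lengths within an episode grow by a factor of 4, so at most $2+\log_4T$ tests of each episode start by round $T$. Since $\mathbb E[N]\le2$, step 2 costs $O(\ln(T+1))$ within the horizon.

For $d<64$, we define Relay-N to skip step 2 and use $\lceil\sqrt T\rceil$ arbitrary arms as champions. The calculation above with $n_0=0$ gives regret at most $4\sqrt T\le32\sqrt{\rho T}$. ∎

## 5 LOWER BOUNDS

### 5.1 RESULTS

**Theorem 2.** *If $|\mathcal N_i|\le d$ for all $i$, then for every $T\ge1$, every algorithm has regret $\Omega(\ln(T+1)+\sqrt{T/d})$.*

**Theorem 3.** *If $G$ is $d$-regular and walk-regular, then for every $T\ge1$, every algorithm has regret $\Omega(\ln(T+1)+\sqrt{\rho T})$. The optimal regret on $G$ is therefore*
$$\Theta\big(\ln(T+1)+\sqrt{\rho T}\big).$$

The same rate holds on a finite walk-regular graph with $K\ge C(\sqrt{T/\rho}+d\ln(T+1))$ arms, for a universal constant $C$. The lower bound proofs apply unchanged to finite graphs. Measuring regret against the best arm subtracts only $T/(K+1)\le\sqrt{\rho T}/C$. For the upper bound, Relay-N needs at least $K/d$ episodes to run out of arms, and a Chernoff bound shows that this has probability at most $1/T$.

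The main obstacle in the proofs is selection. An infinite graph contains neighborhoods with unusually many good arms, and the learner may use short tests to search for them. A single union bound over such neighborhoods loses factors of $\ln d$, which would erase the effect we want to measure. We therefore control the search one gap scale at a time.

### 5.2 REGRET ANALYSIS

**Notation and definitions.** Fix an algorithm and write $R=R(T)$. Let $O_i(t)$ be the number of observations of arm $i$ before round $t$, and let $O_i:=O_i(T+1)$. For $y\in(0,1]$ and real $n>0$, define
$$S(y,n):=\mathbb E\,\big|\{i:\ \Delta_i\le y,\ O_i>n\}\big|\le dT.$$

Let $\mathcal G_t^y$ be generated by the learner's internal randomness, its observations before round $t$, and the values $\max\{\Delta_i,y\}$ for all arms. A set of arms *reaches depth $n$* in the first round $\tau$ whose pull takes the observation count of one of its arms above $n$. If the set is $\mathcal G_1^y$-measurable, then $\tau$ is a stopping time, and all its arms have $O_i(\tau)\le n$.

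**Lemma 3.**

*(i) The expected number of rounds with $O_{I_t}(t)\le n$ is at most $(n+2)R$. Also, $R\ge\frac12\ln(T+1)$.*

*(ii) Given $\mathcal G_t^y$, the gaps are independent. If $\Delta_i\le y$, $\ O_i(t)\le n$ and $0<z\le\min\{y,1/n\}$, then for all $y'>0$,*
$$\mathbb P(\Delta_i\le y'\mid\mathcal G_t^y)\le(1+nz)\,y'/z.$$
*The same holds at stopping times.*

*(iii) If $y'\le y\le1/n$ and $n'\ge n$, then $S(y',n')\le2(y'/y)S(y,n)$.*

*Proof of Lemma 3.* Given the learner's history, the expected gap of arm $i$ is at least $1/(O_i(t)+2)\ge1/(t+1)$. This gives (i).

Given $\mathcal G_t^y$, the posterior is a product over arms. An arm with $\Delta_i\le y$ that has shown $f$ zeros and $s$ ones has gap density proportional to $x^f(1-x)^s$ on $[0,y]$. Its ratio to $(1-x)^{\lfloor n\rfloor}$ is nondecreasing. The probability in (ii) is therefore at most
$$\frac{y'}{\int_0^z(1-x)^{\lfloor n\rfloor}dx}\le\frac{y'}{z(1-nz/2)}\le(1+nz)\frac{y'}{z}.$$
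For a stopping time, split according to its value. For (iii), apply (ii) with $z=y$ when $\{i\}$ reaches depth $n$, and sum over $i$. ∎

Let $\ell_0$ be a sufficiently large universal power of two. Set $L:=\max\{\ell_0,\lceil\log_2d\rceil\}$ and $D:=2^L$, so that $d\le D=O(d)$. For $0\le\ell\le L$, define
$$y_\ell:=2^\ell/D,\qquad \nu_\ell:=4^{-\ell}D,\qquad A_\ell:=\{i:\Delta_i\le y_\ell\},\qquad S_\ell:=S(y_\ell,\nu_\ell).$$
Thus $S_0$ counts the arms with gap at most $1/D$ that are observed more than $D$ times. Our aim is to show that these arms cost $\Omega(d\rho)$ regret each.

Let $\Gamma$ be any fixed undirected graph on $\mathcal N$, with loops allowed, whose neighborhoods satisfy $|\Gamma_j|\le uD$. For $1\le k\le L$, set
$$a_k:=\max\{u2^k,\,2^{k/8}\},\qquad b_k:=(1+1/k)\,a_k.$$
We use three terms relative to $\Gamma$:

- An arm $j\in A_k$ is *$k$-crowded* if $|\Gamma_j\cap A_k|>b_k$.
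- An arm of $A_k$ is *$k$-bad* if it is within distance $k$ of a $k$-crowded arm in the induced graph $\Gamma[A_k]$.
- An arm of $A_\ell$ is *$\ell$-typical* if it is not $k$-bad for any $k\in[\ell,L]$.

Let $\mathcal T_\ell$ be the set of $\ell$-typical arms. Let $\beta_\ell(\Gamma)$ be the expected number of arms $i\in A_\ell\setminus\mathcal T_\ell$ with $O_i>\nu_\ell$. For $k\ge\ell$, a $k$-crowded arm has no $\ell$-typical neighbor, so
$$|\Gamma_j\cap\mathcal T_\ell|\le2a_k\qquad\text{whenever }j\in A_k\text{ and }k\ge\ell. \tag{3}$$

The next lemma shows that atypical arms are too expensive to find.

**Lemma 4.** *Suppose that $|\mathcal N_i|\le d$ for all $i$, and let $\ell_0\le\ell\le L$. Then:*

*(i) $S_\ell\le700\cdot8^\ell R$;*

*(ii) $\beta_\ell(\Gamma)\le2^{-6\ell}R$ for every $\Gamma$ with $u\le2^\ell$;*

*(iii) $S(y_\ell,1/y_\ell)=O(2^{7\ell/4}R)$ if $\ell/4$ is an integer and $\ell/4\ge\ell_0$.*

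Now suppose that the graph splits into nearly isolated blocks. The learner must then pay separately in each block that it screens. Let $R_\ell$ be the part of $R$ due to pulls of arms with gaps in $(y_{\ell-2},y_{4\ell}]$.

**Lemma 5.** *Suppose that $|\mathcal N_i|\le d$ for all $i$. Let $\ell_0\le\ell\le L/80$ and $1\le s\le2^\ell$. Suppose that $\mathcal N$ is partitioned into blocks of size at most $sD$, and that each arm has at most $2^{-80\ell}D$ neighbors outside its block. Then*
$$(\ell/s)\,S_0=O(R_\ell+2^{-\ell}R).$$

Large return probabilities force such a partition to exist.

**Lemma 6.** *Let $G$ be $d$-regular and walk-regular, let $\ell\ge1$ be an integer, and let $t=2^{250\ell}$. If $dp_t\ge4\cdot2^{-\ell}$, then $\mathcal N$ has a partition into blocks of size at most $4/p_t$ in which each arm has at most $2^{-80\ell}d$ neighbors outside its block.*

*Proof of Theorems 2 and 3.* Set $\rho':=1/d$ for Theorem 2 and $\rho':=\rho$ for Theorem 3. We claim that
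$$d\rho'S_0=O(R). \tag{4}$$
Lemma 4(i) gives $S_0\le S_{\ell_0}=O(R)$, which proves (4) for Theorem 2.

For Theorem 3, let $\ell$ range over the powers of two with $\ell\ge\ell_0$ and $t(\ell):=2^{250\ell}\le d$. Group the terms of $\rho$ by the intervals $[t(\ell),t(2\ell))$. By (1),
$$d\rho=O\Big(1+\sum_\ell\ell\,d\,p_{t(\ell)}\Big).$$
For each such $\ell$,
$$\ell\,d\,p_{t(\ell)}\,S_0=O(R_\ell+\ell2^{-\ell}R).$$
If $dp_{t(\ell)}<4\cdot2^{-\ell}$, this follows from $S_0=O(R)$. Otherwise, it follows from Lemmas 6 and 5 with $s=4/(dp_{t(\ell)})$. Each gap lies in at most four of the intervals $(y_{\ell-2},y_{4\ell}]$, so $\sum_\ell R_\ell\le4R$. Summing over $\ell$ proves (4).

Set $z:=\min\{1/D,\sqrt{\rho'/T}\}$. In each round, the pulled arm has gap above $z$, or has at most $D$ earlier observations, or is one of the arms counted by $S(z,D)$. Lemma 3 and (4) give
$$T\le\frac Rz+(D+2)R+2TzD\,S_0=O\Big(R\big(d+\sqrt{T/\rho'}\big)\Big).$$
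If $T\ge d^2\rho'$, this gives $R=\Omega(\sqrt{\rho'T})$. If $\sqrt d\le T<d^2\rho'$, then $\sqrt{\rho'T}\le H_d=O(\ln(T+1))$. If $T<\sqrt d$, then $\rho'T=O(1)$. In all cases, the bound $R\ge\frac12\ln(T+1)$ completes the proof. ∎

## 6 EXAMPLES

We evaluate the bounds on five vertex-transitive graphs in which every pull reveals $d\ge4$ arms. All entries are up to universal constants.

| Feedback graph | $d\rho$ | Optimal regret for $T\ge d^2$ |
|---|---|---|
| Disjoint cliques | $\ln d$ | $\sqrt{T\ln d/d}$ |
| Disjoint complete bipartite graphs | $\ln d$ | $\sqrt{T\ln d/d}$ |
| Linked cliques with $b$ outside neighbors per arm, $3\le b\le d/2$ | $\ln(d/b)$ | $\sqrt{T\ln(d/b)/d}$ |
| Integers joined at distance at most $(d-1)/2$, $d$ odd | $1$ | $\sqrt{T/d}$ |
| Regular tree | $1$ | $\sqrt{T/d}$ |

For disjoint cliques, $p_k=1/d$ and $\rho=H_d/d$. No other walk-regular graph attains this value, since $p_3=1/d$ forces adjacent arms to have equal neighborhoods. For complete bipartite graphs, $p_{2k}\ge1/(2d)$.

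By linked cliques we mean the Cartesian product of a clique of size $d-b$ with a tree of degree $b$. With $\sigma=b/d$, each step of the walk moves in the tree with probability $\sigma$, and otherwise resamples the clique coordinate. The tree walk has spectral radius below $0.95$, so
$$\frac{(1-\sigma)^k}{d-b}\le p_k\le\frac{(1-\sigma/20)^k}{d-b}+\frac{\sigma^{k-1}}d.$$

On the integers, the standard bound for sums of uniform variables gives $p_k=O(1/(d\sqrt k))$. This graph can be covered by cliques of size $(d+1)/2$, but the edges between them remove the logarithm. On the regular tree, $\|P\|\le0.96$, so $p_k\le0.96^{k-2}/d$ for $k\ge2$.

For an infinite connected vertex-transitive graph, $\rho$ has another interpretation. The tree entropy of Lyons (2005), which measures the exponential growth rate of the number of spanning trees, is $h(G)=\ln d-\sum_{k\ge1}p_k/k$. By (1), the terms with $d<k\le d^6$ sum to $O(\rho)$. The general estimate $p_k=O(d^2/\sqrt k)$ for infinite connected graphs (Lyons, 2005) shows that the later terms sum to $O(1/d)$. The optimal regret is therefore
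$$\Theta\Big(\ln(T+1)+\sqrt{T\,(\ln d-h(G))}\Big).$$

## 7 CONCLUSION AND OPEN PROBLEMS

We have determined the optimal Bayesian regret, up to universal constants, on every infinite walk-regular feedback graph and at every horizon. At long horizons, revealing $d$ arms per pull reduces the regret by a factor between $\sqrt{d/\ln d}$ and $\sqrt d$. The logarithmic cost of clique size found by Hu et al. (2019) has a counterpart here that no algorithm can avoid on disjoint cliques. That cost disappears when the random walk escapes quickly.

Our constants are large, and we have not tested Relay-N experimentally. Finding the exact constant in front of $\sqrt T$ is open, as is whether disjoint cliques maximize it for each $d$. Our characterization also leaves out irregular graphs and other priors. Finally, Relay-N uses knowledge of the graph to plan its route. It would be useful to know whether a variant of TS-MaxN can match it while seeing only the neighborhoods of the arms it pulls.

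## A Remaining proofs

### A.1 Proof of Lemma 2

Write $\partial B$ for the set of edges with exactly one endpoint in $B$.

**Part (i).** Adding a tested arm raises $|\partial X|$ by at most $d$. Absorbing an arm lowers it by more than $d/2$. So there are at most twice as many absorbed arms as tested arms. Each episode tests at most $2q_0\le d/4$ arms, which proves (i).

**Part (ii).** Let $M$ be the number of successful episodes of order greater than $k$. Let $X^r$ and $W_\ell^r$ be the sets at the start of the $r$-th such episode. Set $X^0:=\emptyset$ and $B_r:=X^r\setminus X^{r-1}$.

For $r\ge2$, the set $B_r$ contains a batch of level 0, so $|B_r|>d/32$. Induction on $\ell$ in (2) shows that $W_\ell^{r'}\subseteq W_\ell^r$ for $r'\ge r$. We will show that the sets $B_r$ have small total boundary.

Set $h:=\lfloor k/2\rfloor$ and $\eta:=(h+1)q_hN$. Let $V$ be the set of absorbed arms, and let $Z$ be the set of arms ever tested at a level $h$ or higher. Then $|Z|\le2q_hN$. For $h\le\ell\le k$, define
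$$Y_\ell:=\bigcup_{r=1}^M(B_r\cap W_\ell^r).$$

*Step 1: arms that were not absorbed.* An arm of $B_r\setminus(V\cup Z)$ entered $X$ through a batch of level below $h$. The probe $j$ of that batch has grade at most $h$. The $r$-th episode has order greater than $k$, so $|\mathcal N_j\cap W_\ell^r|<2q_\ell\le2q_h$ for $h\le\ell\le k$. There are at most $hN$ such batches, and each determines its index $r$. Hence
$$|Z\cup(Y_\ell\setminus V)|\le2\eta\qquad(h\le\ell\le k). \tag{5}$$

*Step 2: absorbed arms.* Let $h\le\ell<k$. Arms outside $Z$ are always $(\ell+1)$-fresh, so (2) gives
$$|\mathcal N_w\cap W_\ell^r|<2q_h\qquad\text{for all }w\in B_r\setminus(Z\cup Y_{\ell+1}). \tag{6}$$

Count the adjacent pairs $(v,w)$ in which $v\in Y_\ell\cap V$ and $w$ entered $X$ before $v$. Each such $v$ is in more than $3d/4$ pairs. For $w$ there are three cases:

- If $w\in Y_{\ell+1}\cap V$, then $w$ is in fewer than $d/4$ pairs, because more than $3d/4$ of its neighbors preceded it.
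- If $w\in Z\cup(Y_{\ell+1}\setminus V)$, then $w$ is in at most $d$ pairs.
- Any other $w\in B_r$ is in fewer than $2q_h$ pairs by (6), because its partners lie in sets $W_\ell^{r'}\subseteq W_\ell^r$ with $r'\ge r$.

By (5) and part (i),
$$\tfrac34|Y_\ell\cap V|\le\tfrac14|Y_{\ell+1}\cap V|+4\eta .$$
Iterating from $|Y_k|\le dN$ gives $|Y_{h+1}\cap V|\le3^{h+1-k}dN+8\eta$. This is $O(\eta)$, since $k\ge2h$ and $2^{-h}d<32q_h$. Together with (5), we obtain $|Z\cup Y_{h+1}|=O(\eta)$.

*Step 3: the boundaries.* Apply (6) with $\ell=h$, and recall that $W_0^r\subseteq W_h^r$. The number of edges from $B_r$ to $W_0^r$, summed over $r$, is at most
$$d\,|Z\cup Y_{h+1}|+2q_h\,dN=O(d\eta).$$
Any other edge of $\partial B_r$ ends in some $B_{r'}$ with $r'<r$, so it has been counted for $r'$. Hence $\sum_r|\partial B_r|=O(d\eta)$.

*Step 4: the random walk.* Start the walk uniformly in a nonempty finite set $B$. Since $P$ is doubly stochastic, each vertex has probability at most $1/|B|$ at every time. The walk therefore leaves $B$ within $t$ steps with probability at most $t|\partial B|/(d|B|)$.

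For even $t$, the operator $P^t$ is positive semidefinite, so $P^t(i,j)\le(p_t(i)+p_t(j))/2$. Thus the walk is in $B$ at time $t$ with probability at most $\sum_{i\in B}p_t(i)$. For $r\ge2$, we obtain
$$1\le\sum_{i\in B_r}p_t(i)+\frac{32\,t\,|\partial B_r|}{d^2}.$$
Summing over $r=2,\dots,M$ and using $\eta/d=O(k2^{-k/2}N)$ proves (ii). ∎

### A.2 Proof of Lemma 4

*Step 1: atypical arms.* We first show that, for $u\le2^\ell$,
$$\beta_\ell(\Gamma)\le\sum_{k=\ell+1}^{L}2^{-10k}S_k. \tag{7}$$

No arm is $L$-crowded. So each arm of $A_\ell\setminus\mathcal T_\ell$ is $k$-bad but not $(k+1)$-bad for some $k\in[\ell,L-1]$. Fix such a $k$.

Call a pair $(i,j)$ *admissible* if $i\in A_{k+1}$ is not $(k+1)$-bad and $j$ is within distance $k$ of $i$ in $\Gamma[A_{k+1}]$. For such a pair, set $U_{ij}:=\{i\}\cup(\Gamma_j\cap A_{k+1})$. These objects depend only on $A_{k+1}$, and $|\Gamma_j\cap A_{k+1}|\le b_{k+1}\le4a_k$.

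Suppose that $i$ is $k$-bad, is not $(k+1)$-bad, and has $O_i>\nu_\ell$. Then, for some admissible pair $(i,j)$, the set $U_{ij}$ reaches depth $\nu_{k+1}$ and $|\Gamma_j\cap A_k|>b_k$.

Apply Lemma 3(ii) with $y=z=y_{k+1}$ when $U_{ij}$ reaches that depth. Its arms then belong to $A_k$ independently, each with probability at most $(1+2^{-k-1})/2$. Since $a_{k+1}\le2a_k$ and $k\ge\ell_0$, the conditional mean of $|\Gamma_j\cap A_k|$ is at most
$$\Big(1+\frac1{k+1}\Big)(1+2^{-k-1})\,a_k\le b_k-\frac{a_k}{2k(k+1)}.$$
By Hoeffding's inequality, the count exceeds $b_k$ with conditional probability at most $\exp(-2^{k/8}/(8(k+1)^4))$.

If $v\in U_{ij}$, then $v$ is joined to $i$ by a path in $\Gamma[A_{k+1}]$ of length at most $k+1$, and $i$ is joined to $j$ by one of length at most $k$. Neither path contains a $(k+1)$-crowded arm. So $v$ lies in $U_{ij}$ for at most $(b_{k+1}+1)^{2k+1}=2^{O(k^2)}$ admissible pairs, where we used $u\le2^k$.

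The expected number of admissible pairs whose sets reach depth $\nu_{k+1}$ is thus at most $2^{O(k^2)}S_{k+1}$. The contribution of $k$ to $\beta_\ell(\Gamma)$ is at most
$$2^{O(k^2)}\exp\Big(-\frac{2^{k/8}}{8(k+1)^4}\Big)S_{k+1}\le2^{-10(k+1)}S_{k+1},$$
provided that $\ell_0$ is large enough. This proves (7).

*Step 2: typical arms.* Take $\Gamma=G$ and $u=1$. We show that, for $n\ge\nu_\ell$ and $0<z\le y_\ell$,
$$S(y_\ell,n)\le\beta_\ell(G)+4\cdot2^\ell S(z,1/z)+\frac{20\cdot2^\ell}{nz}R. \tag{8}$$

Using (3) with the least possible $k$ gives $|\mathcal N_j\cap\mathcal T_\ell|\le4D\max\{y_\ell,\Delta_j\}$ for every arm $j$. Call $j$ *cheap* if $\Delta_j\le z$ and $O_j>1/z$. The expected number of $\ell$-typical arms with a cheap neighbor is at most $4\cdot2^\ell S(z,1/z)$.

All other $\ell$-typical arms are observed only in rounds where the pulled arm is not cheap. By Lemma 3(i), the expected number of these rounds is at most $R/z+(1/z+2)R\le4R/z$. The expected number of observations of $\ell$-typical arms in these rounds is at most
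$$4D\,(R+4y_\ell R/z)\le20\cdot2^\ell R/z.$$
Dividing by $n$ proves (8).

*Step 3: conclusion.* Take $n=\nu_\ell$ and $z=1/(16D)$ in (8). Lemma 3(iii) gives $4\cdot2^\ell S(z,1/z)\le S_\ell/2$, so
$$S_\ell\le2\beta_\ell(G)+640\cdot8^\ell R.$$
Suppose that (i) holds at all levels above $\ell$. Then (7) gives $\beta_\ell(\Gamma)\le700R\sum_{k>\ell}2^{-7k}\le2^{-6\ell}R$, and the last display gives (i) at level $\ell$. Downward induction from $\ell=L$ proves (i) and (ii).

For (iii), take $n=1/y_\ell$ and $z=y_{\ell/4}$ in (8). Then $1/(nz)=2^{3\ell/4}$ and $S(z,1/z)\le S_{\ell/4}\le700\cdot2^{3\ell/4}R$. ∎

### A.3 Proof of Lemma 5

Set $g:=4\ell$ and $h:=80\ell$. In Steps 1 and 2, let $\Gamma$ consist of the edges of $G$ between different blocks, with $u=2^{-h}$.

*Step 1: few good arms have a good neighbor in another block.* Call $i\in A_g$ *exceptional* if $O_i>\nu_\ell$ and either $i\notin\mathcal T_g$ or $\Gamma_i\cap A_g\ne\emptyset$. By Lemma 4(ii), the expected number of exceptional arms outside $\mathcal T_g$ is at most $2^{-6g}R$.

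Every other exceptional arm lies on an edge of $\Gamma[A_h]$ with three properties: neither endpoint is $h$-crowded, the pair of endpoints reaches depth $1/y_h\le\nu_\ell$, and both endpoints are in $A_g$.

Each arm lies on at most $b_h\le2\cdot2^{10\ell}$ edges with the first property. By Lemma 4(iii), the expected number of edges with the first two properties is $O(2^{10\ell}2^{140\ell}R)$. Apply Lemma 3(ii) with $y=z=y_h$ when such a pair reaches depth $1/y_h$. The third property then has conditional probability at most $(2y_g/y_h)^2=4\cdot2^{-152\ell}$. The expected number of exceptional arms is therefore $O(2^{-2\ell}R)$.

*Step 2: the cost of a block.* For a block $B$, let $M_B(t)$ be the maximum of $O_i(t)$ over $i\in B\cap A_g$, or 0 if this set is empty. Call $B$ *active* if $M_B(T+1)>1/y_\ell$.

Say that $B$ *advances* in round $t$ if $\nu_\ell\le M_B(t)\le1/y_\ell$ and $M_B(t+1)>M_B(t)$. Give this advance the weight $1/M_B(t)$. Since $\nu_\ell$ is a positive integer and $1/y_\ell=2^\ell\nu_\ell$, the advances of an active block have total weight at least $\ell\ln2$.

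We bound the expected total weight of advances in blocks that contain no exceptional arm. There are three cases.

(a) *The pulled arm is in $B\cap A_g$.* The value $M:=M_B(t)$ is $\mathcal G_t^{y_g}$-measurable, and $O_{I_t}(t)\le M$. Whenever $\nu_\ell\le M\le1/y_\ell$, Lemma 3(ii) applies with $n=M$ and $z=1/M\le y_g$. It shows that $\Delta_{I_t}>1/(4M)\ge y_{\ell-2}$ with conditional probability at least $1/2$. The round therefore contributes at least $1/(8M)$ to $R_\ell$ in conditional expectation. These advances have expected total weight at most $8R_\ell$.

(b) *The pulled arm is in $B\setminus A_g$.* The expected number of such rounds is at most $R/y_g$. Their expected total weight is at most $R/(y_g\nu_\ell)=2^{-2\ell}R$.

(c) *The pulled arm $j$ is outside $B$.* An arm $i\in B\cap A_g$ that raises $M_B$ has $O_i>\nu_\ell$ and is not exceptional. Hence $i\in\Gamma_j\cap\mathcal T_g$ and $j\notin A_g$. Let $k>g$ be least with $j\in A_k$, so that $2^k\le2D\Delta_j$. By (3), the number of blocks that advance in this way in one round is at most
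$$2a_k\le4D\Delta_j\,2^{-7g/8}.$$
Each advance has weight at most $4^\ell/D$. Their expected total weight is at most $4\cdot2^{-3\ell/2}R$.

Adding the blocks that contain an exceptional arm, we obtain
$$\ell\cdot\mathbb E[\text{number of active blocks}]=O(R_\ell+2^{-\ell}R). \tag{9}$$

*Step 3: from blocks to arms.* Now let $\Gamma_i$ be the block containing $i$, with $u=s$. Each arm counted by $S(y_\ell,1/y_\ell)$ lies in an active block. A block containing an $\ell$-typical arm has at most $2s2^\ell$ arms of $A_\ell$. Lemma 3(iii) and Lemma 4(ii) give
$$S_0\le2^{1-\ell}S(y_\ell,1/y_\ell)\le4s\,\mathbb E[\text{number of active blocks}]+2^{-6\ell}R.$$
Combining this with (9) proves the lemma. ∎

### A.4 Proof of Lemma 6

Let $Q:=(P^2+P^3)/2$. This operator is symmetric, stochastic and positive semidefinite. Since $\lambda^2(1+\lambda)\le1+\lambda$ on $[-1,1]$, it satisfies $I-P\preceq2(I-Q)$. By walk-regularity, $f_k:=Q^k(v,v)$ does not depend on $v$. By the spectral theorem, $f_k$ is nonincreasing and log-convex.

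We have $Q^k=\mathbb E[P^{2k+Z}]$ for $Z\sim\mathrm{Binomial}(k,1/2)$, and $Z$ is even with probability $1/2$. Using (1) and $f_1\le1/d$, we get
$$f_k\ge p_t/2\ge2^{-\ell}f_1\qquad(1\le k\le t/4). \tag{10}$$
Since $0.995^{140}<1/2$, there is a power of two $k\in[2^{85\ell},2^{225\ell})$ with $f_{2k}\ge0.995f_k$. Fix this $k$.

The kernel $Q^k/f_k$ is a Gram matrix of unit vectors. We can thus write $Q^k(v,w)=f_k\cos\theta(v,w)$, where the angle $\theta\in[0^\circ,90^\circ]$ satisfies the triangle inequality. For every $v$,
$$\sum_wQ^k(v,w)\big(1-\cos\theta(v,w)\big)=1-\frac{f_{2k}}{f_k}\le0.005. \tag{11}$$

*The blocks.* Since $1-\cos10^\circ>0.015$, at least half the mass of $Q^k(w,\cdot)$ lies on arms within $10^\circ$ of $w$. Each entry is at most $f_k$, so there are at least $1/(2f_k)$ such arms.

Suppose that $\theta(v,w)\in[20^\circ,40^\circ]$. All these arms then make an angle in $[10^\circ,50^\circ]$ with $v$. Each contributes at least $0.014f_k$ to the sum in (11), for a total of at least $0.007$. This is a contradiction.

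No angle therefore lies in $[20^\circ,40^\circ]$, and the relation $\theta(v,w)<20^\circ$ is an equivalence. Take its classes as the blocks. Within a block, $Q^k(v,w)\ge f_k/2$. So each block has at most $2/f_k\le4/p_t$ arms.

*The edges between blocks.* Log-convexity and (10) give $(f_{k+1}/f_k)^k\ge f_{k+1}/f_1\ge2^{-\ell}$. Hence $1-f_{k+1}/f_k\le\ell/k$, and
$$\frac1d\sum_{w\in\mathcal N_v}\big(1-\cos\theta(v,w)\big)=\frac{\big((I-P)Q^k\big)(v,v)}{f_k}\le2\Big(1-\frac{f_{k+1}}{f_k}\Big)\le\frac{2\ell}k.$$
Each neighbor outside the block of $v$ contributes more than $1-\cos40^\circ>1/5$ to the sum. There are thus at most $10\ell d/k\le2^{-80\ell}d$ such neighbors. ∎
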